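# A Short Convergence Proof for Distributed Equilibrium-Learning in Power Network Voltage Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— When a distribution network is divided into areas that cannot communicate with each other, voltage control becomes a game among the areas. Zhang, Shi, Zhu, and Başar designed an ADMM-type algorithm for this game. They proved an ergodic $O(1/t)$ bound for it, assuming a monotone primal-dual mapping and two conditions on the parameters. In this paper, we prove the same bound, with the same hypotheses and constant, by one four-line estimate that starts from the optimality conditions of the updates. No intermediate lemma or prediction-correction matrix is needed. Separately, we show that when every injection interval has positive length, the monotonicity assumption holds only for electrically decoupled areas and a unit penalty parameter. For coupled areas, a reweighted estimate gives convergence of the injections, provided that the costs are sufficiently strongly convex and the parameters are suitably small.

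## I. INTRODUCTION

Distributed energy resources can regulate the voltage of a feeder by adjusting their reactive power (VAR) injections. If communication is possible only inside certain areas, each area is left to minimize its own cost, and the natural operating point is a generalized Nash equilibrium (GNE). Zhang et al. [1] proposed to learn this point by a linearized alternating direction method of multipliers (ADMM), in which voltage measurements replace messages between areas. Their main result [1, Theorem 2] is an $O(1/t)$ bound for averaged iterates under a monotonicity assumption.

The proof in [1] follows the prediction-correction technique of He and Yuan [2]. Besides the matrix $H$ in the statement, it introduces three block matrices $M$, $Q$, and $R$. It then uses a factorization $Q=HM$, two lemmas, a four-point identity, and a semidefiniteness test for $R$.

Other analyses are available for ADMM in convex optimization. The hybrid proximal extragradient (HPE) method [3] is applied to ADMM in [4], [5], where the four-point identity reappears as [5, Lemma 3.6(a)]. In [6], [7], the blocks are estimated separately, and a cross term is controlled by the arithmetic-geometric mean inequality. The shortest analysis known to us is that of Lu and Yang [8], who write a reordered, unlinearized ADMM as an exact proximal point method in a non-diagonal seminorm. Their bound concerns a different iteration and a different seminorm from those of [1].

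This paper works with the actual step of the algorithm and the block diagonal matrix $H$. Each iteration is then a proximal step, except that the multiplier is evaluated before the new injection takes effect. This lag costs a single inner product, which is at most half the squared length of the step.

We make three contributions: i) we use this observation to prove [1, Theorem 2] in full; ii) for injection intervals of positive length, we determine exactly when its monotonicity assumption holds; iii) we prove convergence of the injections for coupled areas, under an explicit inequality relating strong convexity, coupling, and parameters. The proof of i) is contained in Section IV-B and uses neither ii) nor iii).

The individual tools in i) are standard, and the gain lies in how few of them are needed. A block diagonal form of the ADMM optimality conditions appears in [5, Lemma 4.1]. Absorbing an error into the squared step is the mechanism of [7, Lemma 10] and [8, Theorem 2].

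## II. MODELING AND PROBLEM FORMULATION

This section recalls the model of [1]. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_S^2:=x^TSx$.

### A. Voltage control problem

The voltages $v\in\mathbb R^N$ and the VAR injections $q\in\mathbb R^N$ at the non-reference buses satisfy

$$Bv=q+w. \tag{1}$$

Here $w$ is fixed, and the reduced weighted Laplacian $B$ of the feeder is symmetric positive definite. The injections lie in a nonempty box $\mathcal Q=\prod_j[\underline q_j,\bar q_j]$. The operating cost is $f(v)+h(q)$, where

$$f(v):=\frac\gamma2\|v-\mu\|^2,\qquad h(q):=\sum_{j=1}^N C_j(q_j),\qquad\gamma\ge0 .$$

The following assumption is in force throughout.

**Assumption 1.** *Each $C_j$ is convex and continuously differentiable on $[\underline q_j,\bar q_j]$.*

### B. Communication areas

The buses are partitioned into $K$ areas. Let $\tilde B:=\operatorname{diag}(B_{1,1},\dots,B_{K,K})$ collect the corresponding diagonal blocks of $B$. This matrix is also symmetric positive definite. We write

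$$A:=\tilde BB^{-1}.$$

## III. GAME CHARACTERIZATION IN PRIMAL-DUAL SPACE

Area $k$ chooses $(v_k,q_k)$ to minimize its own terms of $f+h$, subject to its injection limits and its rows of (1). The decisions of the other areas are held fixed. A GNE is a pair $(v^*,q^*)$ at which every area acts optimally.

Fix $\rho>0$. For $\omega=(v,q,\theta)\in\Omega:=\mathbb R^N\times\mathcal Q\times\mathbb R^N$, define

$$r(v,q):=\rho\tilde B\big(v-B^{-1}(q+w)\big),\qquad F(\omega):=\begin{bmatrix}\nabla f(v)+\tilde B\theta\\ \nabla h(q)-\theta\\ -r(v,q)\end{bmatrix}.$$

Each area solves a convex problem with affine constraints, so its Karush-Kuhn-Tucker conditions are necessary and sufficient. Stacking them shows that $(v^*,q^*)$ is a GNE exactly when, for some multiplier $\theta^*$, the point $\omega^*=(v^*,q^*,\theta^*)\in\Omega$ solves the variational inequality (VI)

$$(\omega-\omega^*)^TF(\omega^*)\ge0,\qquad\forall\omega\in\Omega. \tag{2}$$

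Since $v$ and $\theta$ are unconstrained, the first and third blocks of $F(\omega^*)$ vanish. A GNE exists by [1, Theorem 1], but the proof of Theorem 1 below does not use this fact.

## IV. DISTRIBUTED EQUILIBRIUM-LEARNING

In this section, we state the algorithm and prove the main theorem. We then examine its monotonicity assumption.

### A. The algorithm

Given $\beta>0$ and an initial point $\omega^{(0)}$, the iterates $\omega^{(t)}=(v^{(t)},q^{(t)},\theta^{(t)})$ are generated by

$$v^{(t+1)}=\arg\min_v\ f(v)+\big(\theta^{(t)}+r(v^{(t)},q^{(t)})\big)^T\tilde Bv+\frac\beta2\|v-v^{(t)}\|^2, \tag{3a}$$

$$\tilde\theta^{(t)}=\theta^{(t)}+r(v^{(t+1)},q^{(t)}), \tag{3b}$$

$$q^{(t+1)}=\arg\min_{q\in\mathcal Q}\ h(q)+\frac\rho2\big\|q-q^{(t)}-\tilde\theta^{(t)}/\rho\big\|^2, \tag{3c}$$

$$\theta^{(t+1)}=\theta^{(t)}+r(v^{(t+1)},q^{(t+1)}). \tag{3d}$$

These are the updates [1, (12)–(13)], stacked over the areas. Indeed, the measured quantity used there is $\check w^{(t)}=A(q^{(t)}+w)-q^{(t)}$, so that

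$$\rho(\tilde Bv-q-\check w^{(t)})=r(v,q^{(t)})+\rho(q^{(t)}-q).$$

As in [1], the result is stated in terms of

$$\tilde\omega^{(t)}:=(v^{(t+1)},q^{(t+1)},\tilde\theta^{(t)}),\qquad H:=\operatorname{diag}(\beta I-\rho\tilde B^2,\ \rho I,\ I).$$

### B. Convergence analysis

**Assumption 2.** *For all $\omega,\omega'\in\Omega$, we have $(\omega-\omega')^T[F(\omega)-F(\omega')]\ge0$.*

**Theorem 1** ([1, Theorem 2])**.** *Let Assumptions 1 and 2 hold, and suppose that i) $\rho\le1/\|A^TA\|$ and ii) $\beta\ge\rho\|\tilde B^T\tilde B\|$. Then for every $t\ge0$, the average $\bar\omega^{(t)}:=\frac1{t+1}\sum_{\tau=0}^t\tilde\omega^{(\tau)}$ lies in $\Omega$ and satisfies*

$$(\bar\omega^{(t)}-\omega)^TF(\omega)\le\frac{\|\omega-\omega^{(0)}\|_H^2}{2(t+1)},\qquad\forall\omega\in\Omega. \tag{4}$$

**Proof.** Fix $\omega\in\Omega$ and $\tau\ge0$. Write $\omega^+=\omega^{(\tau+1)}$, $\tilde\omega=\tilde\omega^{(\tau)}$, and $d=(d_v,d_q,d_\theta):=\omega^{(\tau)}-\omega^+$. By ii), $H$ is positive semidefinite.

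Since $\theta^{(\tau)}+r(v^{(\tau)},q^{(\tau)})=\tilde\theta+\rho\tilde Bd_v$, the optimality conditions of (3a) and (3c), together with (3d), read

$$\begin{aligned}
\nabla f(v^+)+\tilde B\tilde\theta&=(\beta I-\rho\tilde B^2)d_v,\\
(q^+-q)^T\big(\nabla h(q^+)-\tilde\theta\big)&\le(q^+-q)^T\rho d_q,\\
-r(v^+,q^+)&=d_\theta .
\end{aligned}\tag{5}$$

The blocks of $F(\tilde\omega)$ appear on the left, and those of $Hd$ on the right.

The points $\tilde\omega$ and $\omega^+$ differ only by $\tilde\theta-\theta^+=-\rho Ad_q$, whose squared norm is at most $\rho\|d_q\|^2$ by i). Therefore

$$(\tilde\theta-\theta^+)^Td_\theta\le\tfrac\rho2\|d_q\|^2+\tfrac12\|d_\theta\|^2\le\tfrac12\|d\|_H^2. \tag{6}$$

Using monotonicity, (5), and (6) in turn, we get

$$\begin{aligned}
(\tilde\omega-\omega)^TF(\omega)&\le(\tilde\omega-\omega)^TF(\tilde\omega)\\
&\le(\omega^+-\omega)^THd+(\tilde\theta-\theta^+)^Td_\theta\\
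&\le(\omega^+-\omega)^THd+\tfrac12\|d\|_H^2\\
&=\tfrac12\|\omega^{(\tau)}-\omega\|_H^2-\tfrac12\|\omega^{(\tau+1)}-\omega\|_H^2 .
\end{aligned}\tag{7}$$

Sum over $\tau=0,\dots,t$, drop the final nonpositive term, and divide by $t+1$ to obtain (4). Finally, $\bar\omega^{(t)}\in\Omega$ because $\Omega$ is convex. ∎

**Remark 1.** [Comparison with earlier proofs] The analysis in [1] is written in terms of the predicted step $\omega^{(\tau)}-\tilde\omega^{(\tau)}$. This choice brings in $Q$ to express the optimality conditions, $M$ to recover the actual step, and $R$ to account for the difference. In terms of $d$, none of these matrices arises. The work of [1, Lemma 5] and of the semidefiniteness test for $R$ is done by the single line (6) and the expansion of one square. The outer inequality in (6) is equivalent to the HPE error criterion [3], [5] with relative tolerance one. In the form (6), it can be used without the four-point identity.

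### C. Scope of the monotonicity assumption

It is suggested in [1, Remark 2] that a larger $\gamma$, more strongly convex costs, and a suitable $\rho$ can mitigate a failure of monotonicity. For coupled areas with adjustable injections, no such choice makes Assumption 2 hold.

**Proposition 1.** *Suppose that $\underline q_j<\bar q_j$ for all $j$. Then Assumption 2 holds if and only if $\rho=1$ and $\tilde B=B$.*

**Proof.** For $\omega,\omega'\in\Omega$ and $x=(x_v,x_q,x_\theta):=\omega-\omega'$, we have

$$\begin{aligned}
x^T[F(\omega)-F(\omega')]={}&\gamma\|x_v\|^2+x_q^T[\nabla h(q)-\nabla h(q')]\\
&+x_\theta^T\big[(1-\rho)\tilde Bx_v+(\rho A-I)x_q\big].
\end{aligned}$$

The first two terms are nonnegative and do not involve $x_\theta$, which ranges over all of $\mathbb R^N$. Hence $F$ is monotone exactly when the last bracket always vanishes. This is the case if $\rho=1$ and $A=I$. Conversely, taking $x_q=0$ forces $\rho=1$. The admissible $x_q$ span $\mathbb R^N$, so it then follows that $A=I$. ∎

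The equality $\tilde B=B$ means that no line joins non-reference buses in different areas. In that case, (3) is the linearized ADMM for the centralized problem, which is the setting of [2].

### D. Coupled areas

A reweighted form of (7) applies to coupled areas. We measure the coupling by $E:=B^{-1}-\tilde B^{-1}$ and offset it by strong convexity of the costs. Strong convexity plays a similar role in [9, Remark 4], for a projected-gradient method with a central controller in each area.

**Theorem 2.** *Let Assumption 1 hold, and let $h$ be $m$-strongly convex on $\mathcal Q$. Suppose that $\beta\ge\rho\|\tilde B\|^2$ and*

$$\delta:=m-\Big(\frac\gamma4+\frac\beta2\Big)\|E\|^2-2\rho\|A\|^2>0 .$$

*Then the GNE $(v^*,q^*)$ is unique, and $\sum_t\|q^{(t)}-q^*\|^2<\infty$ for every initial point. In particular, $q^{(t)}\to q^*$, and the physical voltages $B^{-1}(q^{(t)}+w)$ converge to $v^*$.*

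**Proof.** Let $\omega^*$ be any solution of (2). Put $P:=\beta I-\rho\tilde B^2$, so that $0\preceq P\preceq\beta I$. Let $\hat F$ and $\hat H$ be $F$ and $H$ with their last blocks divided by $\rho$. Then (2) also holds for $\hat F$. Keep the notation of the proof of Theorem 1, and set

$$x:=\tilde\omega-\omega^*,\qquad V_\tau:=\tfrac12\|\omega^{(\tau)}-\omega^*\|_{\hat H}^2,\qquad e_\tau:=\|q^{(\tau)}-q^*\|^2,\qquad c:=\rho\|A\|^2 .$$

Relations (5) do not depend on Assumption 2 or on condition i). Together with (2), they give

$$\begin{aligned}
x^T[\hat F(\tilde\omega)-\hat F(\omega^*)]&\le x^T\hat Hd=V_\tau-V_{\tau+1}-\tfrac12\|d\|_{\hat H}^2-d_\theta^TAd_q\\
&\le V_\tau-V_{\tau+1}-\tfrac12\|d_v\|_P^2+c(e_\tau+e_{\tau+1}).
\end{aligned}\tag{8}$$

The last step uses $-d_\theta^TAd_q\le\frac1{2\rho}\|d_\theta\|^2+\frac c2\|d_q\|^2$ and $\|d_q\|^2\le2(e_\tau+e_{\tau+1})$.

For a lower bound, note that $A-I=\tilde BE$. Subtracting $\nabla f(v^*)+\tilde B\theta^*=0$ from the first line of (5) gives $\tilde Bx_\theta=Pd_v-\gamma x_v$. With $y:=Ex_q$, we obtain

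$$\begin{aligned}
x^T[\hat F(\tilde\omega)-\hat F(\omega^*)]&\ge m\|x_q\|^2+\gamma\|x_v\|^2+x_\theta^T(A-I)x_q\\
&=m\|x_q\|^2+\gamma(\|x_v\|^2-x_v^Ty)+d_v^TPy\\
&\ge m\|x_q\|^2-\tfrac\gamma4\|y\|^2-\tfrac\beta2\|y\|^2-\tfrac12\|d_v\|_P^2\\
&\ge(\delta+2c)e_{\tau+1}-\tfrac12\|d_v\|_P^2 .
\end{aligned}$$

Comparison with (8) yields

$$\delta e_{\tau+1}\le(V_\tau+ce_\tau)-(V_{\tau+1}+ce_{\tau+1}).$$

Hence $\sum_{\tau\ge1}e_\tau\le(V_0+ce_0)/\delta$. Since $\omega^*$ was arbitrary, every GNE has $q^*=\lim_tq^{(t)}$, and (1) then determines $v^*$. ∎

Admissible parameters exist whenever $m>\gamma\|E\|^2/4$: take $\beta=\rho\|\tilde B\|^2$ with $\rho$ small enough.

## V. AN ILLUSTRATIVE EXAMPLE

Consider the feeder $0$–$1$–$2$ with unit line weights and $\mathcal Q=[-1,1]^2$. Place buses 1 and 2 in different areas. Then $\tilde B=\operatorname{diag}(2,1)$ and

$$B=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad A=\begin{bmatrix}2&2\\1&2\end{bmatrix},\qquad E=\begin{bmatrix}1/2&1\\1&1\end{bmatrix}.$$

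By Proposition 1, Assumption 2 fails for all costs and parameters.

Now take $\gamma=1$, $C_j(q_j)=q_j^2$, $\rho=0.02$, and $\beta=0.08$. Frobenius norms give $\|A\|^2\le13$ and $\|E\|^2\le13/4$, so $\delta\ge2-0.9425-0.52>0$. Theorem 2 therefore guarantees convergence of the injections from every initial point.

## VI. CONCLUSIONS AND FUTURE WORK

Under the hypotheses of [1], the ergodic $O(1/t)$ bound follows from the optimality conditions of the updates, one use of $2a^Tb\le\|a\|^2+\|b\|^2$, and a telescoping sum. When all injection intervals have positive length, those hypotheses exclude coupling between areas. A reweighted estimate covers coupled areas whose costs are sufficiently strongly convex.

We have not determined whether, for suitable parameters, strong monotonicity of the game's pseudo-gradient in the variable $q$ alone guarantees convergence of (3). The asynchronous updates tested in [1] also lie outside the present analysis.

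## REFERENCES

[1] K. Zhang, W. Shi, H. Zhu, and T. Başar, "Distributed equilibrium-learning for power network voltage control with a locally connected communication network," arXiv:1803.10792, 2018.

[2] B. He and X. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM J. Numer. Anal.*, vol. 50, no. 2, pp. 700–709, 2012.

[3] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, pp. 323–345, 1999.

[4] R. D. C. Monteiro and B. F. Svaiter, "Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers," *SIAM J. Optim.*, vol. 23, no. 1, pp. 475–507, 2013.

[5] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, "Extending the ergodic convergence rate of the proximal ADMM," arXiv:1611.02903, 2016.

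[6] R. Shefi and M. Teboulle, "Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization," *SIAM J. Optim.*, vol. 24, no. 1, pp. 269–297, 2014.

[7] S. Banert, R. I. Boţ, and E. R. Csetnek, "Fixing and extending some recent results on the ADMM algorithm," arXiv:1612.05057, 2016.

[8] H. Lu and J. Yang, "On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM," arXiv:2305.02165, 2023.

[9] K. Zhang, W. Shi, H. Zhu, E. Dall'Anese, and T. Başar, "Dynamic power distribution system management with a locally connected communication network," arXiv:1803.10804, 2018.
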